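\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cS}{\mathcal S}
\newcommand{\cX}{\mathcal X}
\newcommand{\dist}{{\rm dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\done}{\hfill$\blacksquare$}

\title{Resilient Constrained Consensus over Complete Graphs\\
with Redundancy Linear in the Inverse Regularity Constant}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies constrained consensus on a complete graph with up to $f$
Byzantine agents and $k$-redundant convex sets with regularity constant
$\mu$. For a singleton intersection, discarding the $f$ furthest values is
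known to give exponential convergence if $k>4f/\mu^2+2f-1$. We show that
clipping the values instead, with a suitable stepsize, needs only
$k>2f/\mu+2f-1$. For an arbitrary nonempty intersection, $O(f/\mu)$ redundancy
suffices, and in sufficiently large networks so does $(1+o(1))f/\mu$ as
$\mu\to0$. When the dimension is unrestricted, the last bound is optimal,
including its leading constant, among deterministic algorithms that aggregate
states symmetrically and then project, whereas the discarding algorithm needs
$(1-o(1))f/\mu^2$.
\end{abstract}

\section{Introduction}

In constrained consensus, each agent keeps its state in a private closed
convex set, and all states are to converge to one point of the intersection.
Alternating between averaging and projection solves this problem \cite{nop},
and does so exponentially fast when the sets intersect regularly \cite{nl}. If
up to $f$ agents are Byzantine, some truthful messages cannot be told apart
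from false ones, so the sets have to be redundant. This paper asks how much
redundancy is needed by a simple iteration in which agents exchange only their
states.

Several approaches to the resilient problem are available. A projection-based
protocol for robust networks is given in \cite{shang}. The algorithms in
\cite{wms,zvl} converge exponentially fast on general graphs by computing a
point in the convex hull of the normal agents' states. They inherit the
dependence on the dimension $m$ found in Byzantine vector consensus \cite{vg}.
For instance, \cite{wms} requires $(m+1)f+2$ neighbors at an agent with $f$
Byzantine neighbors, and its cost per iteration is exponential in $m$. If
agents can transmit and manipulate entire sets, then $2f$-redundancy is enough
on complete graphs \cite{lv}.

The closest work is that of Zhu, Lin, Velasquez and Liu \cite{zhu}. They
analyze an inexpensive algorithm from \cite{gdv}, in which each agent discards
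the $f$ values furthest from its own. They prove that $2f$-redundancy is
necessary for it. They also prove that $k$-redundancy with $k>4f/\mu^2+2f-1$
is sufficient in every dimension, provided the intersection is a singleton.
Here $\mu\in(0,1]$ is the regularity constant of the sets. They pose the
problem of narrowing the gap between the two conditions.

We show that the order $f/\mu^2$ is unavoidable for that algorithm, and that
it drops to $f/\mu$ if distant values are clipped rather than discarded. The
messages and the cost of an iteration stay the same, and the intersection no
longer has to be a singleton. For large networks and unrestricted dimension,
our sufficient condition matches, to leading order as $\mu\to0$, a necessary
condition for all symmetric algorithms in the sense of
Definition~\ref{def:sym}. Clipping is itself an established tool in robust
learning and unconstrained averaging \cite{khj,hkj,gdh}. What is new is the
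choice of the clipping rank according to the redundancy, and the resulting
upper and lower bounds.

\section{Problem and Results}

We use the model of \cite{zhu}. A set $\cN$ of $n$ agents communicates
synchronously over a complete graph. At most $f\ge1$ agents are Byzantine and
may send arbitrary, mutually inconsistent values. The others are normal and
form the set $\cH$. Each $i\in\cH$ has a closed convex set
$\cX_i\subseteq\R^m$ and a state $x_i(t)$ with $x_i(0)\in\cX_i$. The
intersection $\cX=\bigcap_{i\in\cH}\cX_i$ is nonempty, and all normal states
must converge to one point of it. We write $x_{ji}(t)$ for the value that $i$
receives from $j$, with $x_{ii}(t)=x_i(t)$. Norms, distances and projections
$\mathrm P$ are Euclidean.

\begin{definition}
Let $f\le k<n$ be an integer and $\mu\in(0,1]$. The sets are
\emph{$(k,\mu)$-regular} if
\begin{equation}\label{reg}
\max_{i\in\cS}\dist(x,\cX_i)\ge\mu\,\dist(x,\cX)
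\end{equation}
for all $x\in\R^m$ and all $\cS\subseteq\cH$ with $|\cS|\ge n-k$.
\end{definition}

Inequality \eqref{reg} forces $\bigcap_{i\in\cS}\cX_i=\cX$ for every such
$\cS$, which is the $k$-redundancy of \cite{zhu}. Thus $(k,\mu)$-regularity is
exactly the combination of the redundancy and regularity hypotheses of
\cite[Theorem~2]{zhu}. It is preserved when $k$ is decreased.

The \emph{discarding algorithm} of \cite{gdv,zhu} is
\begin{equation}\label{trim}
x_i(t+1)=\mathrm P_{\cX_i}\Big[x_i(t)+\alpha\!\!\sum_{j\in\mathcal M_i(t)}\!\!
(x_{ji}(t)-x_i(t))\Big],
\end{equation}
where $\alpha>0$ and $\mathcal M_i(t)$ omits the senders of the $f$ values
furthest from $x_i(t)$. We replace this filter as follows. Set
\[
\ell=k-f+1 .
\]
Let $\tau_i(t)$ be the $\ell$th largest of the $n$ numbers
$\|x_{ji}(t)-x_i(t)\|$, $j\in\cN$. Let $u_{ij}(t)$ be the vector
$x_{ji}(t)-x_i(t)$, rescaled to length $\tau_i(t)$ if it is longer than that.
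The \emph{clipping algorithm} is
\begin{equation}\label{clip}
x_i(t+1)=\mathrm P_{\cX_i}\Big[x_i(t)+\alpha\sum_{j\in\cN}u_{ij}(t)\Big].
\end{equation}
Like \eqref{trim}, it uses one projection and $O(nm)$ arithmetic operations
per agent and iteration. It requires the agents to know a valid value of $k$.

\begin{remark}
Clipping around an agent's own state appears in \cite{hkj}, and \cite{gdh}
takes the $2f$th largest distance as the radius. Those papers treat
unconstrained problems and allow a bias caused by the Byzantine agents. Here
the limit must lie exactly in $\cX$, and the rank $\ell$ grows with $k$.
\hfill$\Box$
\end{remark}

To state what no change of filter can achieve, we need a class of algorithms.

\begin{definition}\label{def:sym}
An algorithm is \emph{symmetric} if normal agents transmit their states and
set $x_i(t+1)=\mathrm P_{\cX_i}[\Phi_{i,t}]$. Here $\Phi_{i,t}$ is a
deterministic function of $x_i(0),\dots,x_i(t)$ and of the unordered multisets
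of values received at times $0,\dots,t$. This function does not depend on the
sets, and it commutes with permutations of the coordinates of $\R^m$.
\end{definition}

The functions $\Phi_{i,t}$ may be discontinuous and may depend on $n,f,k,\mu$.
The class contains \eqref{clip}, as well as projected coordinate-wise medians
and trimmed means. We begin with necessary conditions.

\begin{theorem}\label{thm:nec}
Let $k\ge2f$, $n\ge3k$ and $\mu\in(0,1]$. Below, an instance consists of a
dimension $m$, $(k,\mu)$-regular affine subspaces with $\cX=\{x^*\}$, initial
states, and a strategy for $f$ Byzantine agents.
\begin{itemize}
\item[(a)] If $k\le f(1/\mu-2/\sqrt\mu)$, there is an instance on which no
symmetric algorithm reaches a consensus.
\item[(b)] If $k\le f(2/\mu-2\sqrt{2/\mu})$, then for every deterministic
algorithm in which normal agents transmit only their states, there is an
instance with
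\[
\max_{i\in\cH}\|x_i(1)-x^*\|\ge\max_{i\in\cH}\|x_i(0)-x^*\|>0 .
\]
\item[(c)] If $\mu<1/2$ and $k\le f/\mu^2-2\sqrt f/\mu+2f$, there is an
instance on which \eqref{trim} fails to reach a consensus for every
$\alpha>0$.
\end{itemize}
\end{theorem}

By part (c), no analysis of \eqref{trim} can improve the order $f/\mu^2$. Our
main result shows that \eqref{clip} attains the leading terms in both (a)
and~(b).

\begin{theorem}\label{thm:main}
Let the sets be $(k,\mu)$-regular, let the normal agents follow \eqref{clip},
and put $\beta=\alpha n>0$. Assume one of the following.
\begin{itemize}
\item[(i)] $\cX=\{x^*\}$, $\;k>\frac{2f}{\mu}+2f-1$, and
\[
\beta<\frac{k-2f+1-2f/\mu}{k+f+1}.
\]
\item[(ii)] $n\ge2k$, $\;k>\frac{2f}{\mu}+6f-1$, and
\[
\beta<\frac{k-6f+1-2f/\mu}{k+f+1}.
\]
\item[(iii)] $\beta\le\frac12$ and, for some $\eps\in(0,1)$,
\[
n\ge\frac{200k}{\eps^2},\qquad k>\frac{f/\mu+6f}{1-\eps}+f-1 .
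\]
\end{itemize}
Then the constant $\rho$ in \eqref{rho} below lies in $(0,1)$. In every
execution there is a point $x^\infty\in\cX$ such that
\begin{equation}\label{conv}
\|x_i(t)-x^\infty\|\le\frac{3R_0}{1-\sqrt\rho}\,\rho^{t/2},
\qquad i\in\cH,\ t\ge0,
\end{equation}
where $R_0=\min_{z\in\cX}\max_{i\in\cH}\|x_i(0)-z\|$. In case (i), moreover,
\begin{equation}\label{mono}
\max_{i\in\cH}\|x_i(t+1)-x^*\|^2\le\rho\max_{i\in\cH}\|x_i(t)-x^*\|^2 .
\end{equation}
\end{theorem}

The rate does not depend on $m$. It is
\begin{equation}\label{rho}
\rho=\frac{1+2\alpha f^2/A}{1+\alpha A/(2L^2)},
\end{equation}
with $A$ and $L$ given by
\[
\begin{array}{c|c|c}
\text{case}&A&L\\ \hline
\text{(i)}&(1-\beta)\ell-f&1/\mu+\beta\\
\text{(ii)}&(1-\beta)\ell-f&1/\mu+2+\beta\\
\text{(iii)}&2(1-\eps)\ell-5f&1/\mu+7/2
\end{array}
\]

Case (i) has the hypotheses of \cite[Theorem~2]{zhu}, with the factor
$4/\mu^2$ replaced by its square root. The quantity that contracts is the
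largest squared error, rather than the sum of squared errors used there. For
$f=1$ and $\mu=0.01$, the required redundancy falls from $40002$ to $202$. By
Theorem~\ref{thm:nec}(b), the leading constant $2$ is optimal for the
contraction \eqref{mono} as $\mu\to0$.

Cases (ii) and (iii) allow any nonempty $\cX$. Take $\eps=\sqrt\mu$ in (iii)
and compare with Theorem~\ref{thm:nec}(a). In sufficiently large networks, the
least redundancy at which a symmetric algorithm succeeds in every dimension is
then
\[
\big(1+O(\sqrt\mu)\big)\,\frac f\mu\qquad\text{as }\mu\to0 .
\]

The restriction on $n$ in case (ii) can be removed at the price of a factor of
two.

\begin{corollary}\label{cor:all}
Let the sets be $(k,\mu)$-regular with $k>4f/\mu+12f-1$, and run \eqref{clip}
with $\ell=\lfloor k/2\rfloor-f+1$. For every sufficiently small $\alpha>0$,
\eqref{conv} holds with some $\rho\in(0,1)$. If $k\ge62f/\mu$, it holds for
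$\alpha=1/(2n)$ with $\rho\le1-k\mu^2/(500n)$.
\end{corollary}

For comparison, the rate obtained in the proof of \cite[Theorem~2]{zhu}
satisfies $1-\rho\le k^2\mu^4/(16|\cH|^3)$ for every admissible stepsize.

Missing links can also be tolerated. Their cost in redundancy is additive and
does not involve $\mu$.

\begin{corollary}\label{cor:links}
Let the sets be $(k,\mu)$-regular. Suppose that at each time each normal agent
fails to hear from an arbitrary set of at most $r$ agents. Let it replace the
missing values by its own state and run \eqref{clip} with $\ell=k-r-f+1$. Then
cases (i) and (ii) of Theorem~\ref{thm:main} hold with $k-r$ in place of $k$
in the redundancy and stepsize conditions. The condition $n\ge2k$ in (ii) is
unchanged.
\end{corollary}

\section{Analysis}

We first construct the instances of Theorem~\ref{thm:nec}, and then prove
Theorem~\ref{thm:main} and its corollaries.

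\subsection{Proof of Theorem~\ref{thm:nec}}

All three constructions obtain their regularity from the following fact.

\begin{lemma}\label{lem:lines}
Consider $b+1\ge2$ lines through $x^*$ whose unit direction vectors have
pairwise inner products $1-\sigma$, where $\sigma\in(0,1]$. Every point $x$
has squared distance at least $\frac{\sigma b}{b+1}\|x-x^*\|^2$ from one of
the lines.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:lines}:}
The largest eigenvalue of the Gram matrix of the directions is
$1+b(1-\sigma)$. The squared components of $x-x^*$ along the directions
therefore sum to at most $(1+b-b\sigma)\|x-x^*\|^2$. Hence the $b+1$ squared
distances sum to at least $b\sigma\|x-x^*\|^2$.
\done

\medskip
\emph{Proof of parts (a) and (b):}
We use a simplex of indistinguishable scenarios, a device familiar from
Byzantine vector consensus \cite{vg}. Let $\omega=1$ for (a) and $\omega=2$
for (b). Put
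\[
M=\omega/\mu,\quad K=\lfloor k/f\rfloor,\quad b=\lceil\sqrt K\rceil,\quad
d=K+b .
\]
Then $2\le b\le K$ and $d\ge4$. The hypothesis gives $K\le M-2\sqrt M$, and so
$\sqrt K<\sqrt M-1$. Consequently,
\begin{align*}
d\sqrt{1+1/b}&\le K+b+\frac{K}{2b}+\frac12\\
&\le K+\frac32(\sqrt K+1)\le M,
\end{align*}
which can be written as
\begin{equation}\label{muok}
\frac{\omega^2}{d^2}\cdot\frac{b}{b+1}\ge\mu^2 .
\end{equation}

Let $m=d+1$, and let $E\subset\R^m$ be the hyperplane orthogonal to the
all-ones vector $\mathbf 1$. Let $p_j$ be the normalized projection onto $E$
of the $j$th coordinate vector. Then $\sum_jp_j=0$ and
$\langle p_j,p_s\rangle=-1/d$ for $j\ne s$. Put $q_j=-(\omega/d)p_j$.

Form $m$ disjoint groups of $f$ agents each. Since $mf\le(2K+1)f<3k\le n$,
some agents are left ungrouped. They have the set $E$ and start at $0$. For
$s=1,\dots,m$, define instance $s$ as follows. Group $s$ is Byzantine and
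always sends $q_s$. An agent of group $j\ne s$ starts at $q_j$, and its set is
the line through $q_j$ and $p_s$.

We check regularity. All sets contain $p_s$. For distinct $j,j',s$,
\begin{align*}
\|q_j-p_s\|^2&=1+(\omega^2-2\omega)/d^2\in[15/16,\,1],\\
\|q_j-q_{j'}\|^2&=2(\omega/d)^2(1+1/d).
\end{align*}
The unit directions of the lines thus have pairwise inner products $1-\sigma$,
where
\[
\sigma=\frac{\|q_j-q_{j'}\|^2}{2\|q_j-p_s\|^2}\in[\omega^2/d^2,\,1].
\]
Any $n-k$ normal agents include at least $mf-k>bf$ grouped agents, and hence
hold at least $b+1$ distinct lines. By Lemma~\ref{lem:lines} and \eqref{muok},
instance $s$ is $(k,\mu)$-regular with $x^*=p_s$.

For (b), all normal agents start at distance exactly $1$ from $p_s$. An
ungrouped agent has the same set, state and incoming values in all $m$
instances, so its next state $y$ does not depend on $s$. Since $\sum_sp_s=0$,
some $s$ has $\langle y,p_s\rangle\le0$. In that instance $\|y-p_s\|\ge1$.

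For (a), fix any $s$ and suppose that no state has changed up to time $t$. A
permutation of the coordinates permutes the points $q_j$. The data of an
ungrouped agent $i$ are therefore invariant under all such permutations. So
$\Phi_{i,t}$ is a multiple of $\mathbf 1$, and its projection onto $E$ is $0$.
The data of an agent $i$ in group $j\ne s$ are invariant under the
permutations that fix coordinate $j$, so
$\Phi_{i,t}\in{\rm span}\{\mathbf 1,p_j\}$. This subspace contains $q_j$. It
is orthogonal to the direction $p_s-q_j\in E$ of the agent's line, because
$\langle p_s-q_j,p_j\rangle=-1/d+1/d=0$. The projection of $\Phi_{i,t}$ onto
the line is thus $q_j$. By induction no state ever changes, and there is no
consensus.
\done

\medskip
\emph{Proof of part (c):}
Now put $M=f/\mu^2$, $a=k-2f$, $b=\lfloor\sqrt a\rfloor+1$, $m=a+b+1$, and
$\sigma=\mu^2(1+1/b)<1/2$. From $a\le M-2\sqrt M$ we get $\sqrt a<\sqrt M-1$,
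so
\[
(a+b)(1+1/b)\le a+2\sqrt a+2<M .
\]
Hence $\zeta=(m-1)\sigma/f$ is less than $1$. Choose unit vectors
$w_1,\dots,w_m\in\R^m$ with pairwise inner products $1-\sigma$, and let
\[
w=\frac{w_1+\dots+w_m}{m-(m-1)\sigma}.
\]
Then $\langle w,w_j\rangle=1$ for all $j$, and $\|w\|^2<2$.

Give $f$ normal agents the set $\{0\}$. For each $j$, give one normal agent
the line $\R w_j$ and the state $w_j$. Give the remaining
$n-2f-m=n-k-b-1\ge0$ normal agents the set $\R^m$ and the state $w$. Any $n-k$
normal agents hold either the set $\{0\}$ or $b+1$ distinct lines. By
Lemma~\ref{lem:lines}, the sets are $(k,\mu)$-regular with $x^*=0$.

Let every Byzantine agent send $(1+\zeta)x_i(t)$ to agent $i$. We have
$\zeta<1$, $\|w_j-w_{j'}\|^2=2\sigma<1$ for $j\ne j'$, and
\[
\|w-w_j\|^2=\|w\|^2-1<\min\{1,\|w\|^2\}.
\]
So each agent with a nonzero state discards exactly the $f$ zeros. For an
agent at $w$, the sum in \eqref{trim} is $\sum_j(w_j-w)+f\zeta w=0$. For the
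agent at $w_j$, the inner product of that sum with $w_j$ is
$-(m-1)\sigma+f\zeta=0$, so the projection returns $w_j$. No state ever
changes, whatever the value of $\alpha$.
\done

\subsection{Proof of Theorem~\ref{thm:main}}

Substituting $\ell=k-f+1$ in the hypotheses shows that, in each of the three
cases,
\begin{equation}\label{margin}
A>2fL,\qquad \beta<1,\qquad \ell>f .
\end{equation}
In particular, $\rho\in(0,1)$. Let $\theta=0$ in cases (i) and (ii), and let
$\theta=1-\eps$ in case (iii). Define
\begin{align*}
Q(x;z,c)&=\|x-z\|^2+\theta\|x-c\|^2,\\
V(t)&=\min_{z\in\cX,\;c\in\R^m}\ \max_{i\in\cH}\ Q(x_i(t);z,c).
\end{align*}
The minimum is attained, because $\cX$ is closed and $Q$ is coercive in the
variables on which it depends. For $\theta=0$, $V$ is the squared radius of
the smallest ball that is centered in $\cX$ and contains the normal states.
Enclosing balls also measure progress in unconstrained approximate agreement
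\cite{mel,ms}. The second center $c$ lets us use the decrease caused by the
projection, which gains the factor of two in case~(iii).

We will bound $V(t+1)$ using two pairs $(z,c)$. The first is good for agents
with a small clipping radius, and the second for agents with a large one. A
convex combination of the pairs will be good for all agents.

Fix $t$, omit it from the notation, and write $x_i^+=x_i(t+1)$. Put
\[
\bar u_i=\frac1n\sum_{j\in\cN}u_{ij},\qquad y_i=x_i+\bar u_i,
\]
so that $x_i^+=\mathrm P_{\cX_i}[x_i+\beta\bar u_i]$. Every $u_{ij}$ has norm
at most $\tau_i$, and at least $\ell$ of them have norm exactly $\tau_i$.
Since $x_i\in\cX_i$ and projections are nonexpansive,
\begin{equation}\label{step}
\|x_i^+-x_i\|\le\beta\|\bar u_i\|\le\beta\tau_i .
\end{equation}
Let $o$ be a normal agent whose radius $\tau_o$ is smallest.

\begin{lemma}\label{lem:geom}
Every $i\in\cH$ satisfies $\dist(x_i,\cX)\le\tau_i/\mu$. In cases (ii) and
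(iii), $\|x_i-x_o\|\le2\tau_i$. In case (iii),
$\|y_i-y_o\|\le9\ell\tau_i/n$.
\end{lemma}

\emph{Proof of Lemma~\ref{lem:geom}:}
Let $\cS_i=\{j\in\cH:u_{ij}=x_j-x_i\}$. At most $\ell-1$ vectors are
shortened, so
\begin{equation}\label{count}
|\cH\setminus\cS_i|\le k-f .
\end{equation}
Thus $|\cS_i|\ge n-k$. For $j\in\cS_i$ we have
$\dist(x_i,\cX_j)\le\|x_i-x_j\|\le\tau_i$, and \eqref{reg} gives the first
claim.

In cases (ii) and (iii) we have $n\ge2k$, so \eqref{count} gives
$|\cS_i\cap\cS_o|\ge n-2k+f>0$. Passing through the state of a common member
yields $\|x_i-x_o\|\le\tau_i+\tau_o\le2\tau_i$.

Finally,
\[
n(y_i-y_o)=\sum_{j\in\cN}\big[(x_i+u_{ij})-(x_o+u_{oj})\big].
\]
The terms with $j\in\cS_i\cap\cS_o$ vanish. There are at most $2\ell+f$ other
terms, each of norm at most $4\tau_i$. In case (iii) we have $\ell>7f$, so
$4(2\ell+f)\le9\ell$.
\done

\begin{lemma}\label{lem:small}
Let $z'=\mathrm P_{\cX}[x_o]$ and $c'=x_o$. Then, for all $i\in\cH$,
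\[
Q(x_i^+;z',c')\le L^2\tau_i^2 .
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:small}:}
We use \eqref{step} and Lemma~\ref{lem:geom}. In case (i), $z'=x^*$ and
$\|x_i^+-x^*\|\le(1/\mu+\beta)\tau_i$. In the other cases,
$\|x_i^+-x_o\|\le(2+\beta)\tau_i$ and
$\|x_o-z'\|\le\tau_o/\mu\le\tau_i/\mu$. Hence
$\|x_i^+-z'\|\le(1/\mu+2+\beta)\tau_i$, which settles case (ii). Case (iii)
follows from $\theta\le1$, $\beta\le1/2$ and
$(1/\mu+5/2)^2+(5/2)^2\le(1/\mu+7/2)^2$.
\done

\begin{lemma}\label{lem:large}
Let $(z,c)$ attain the minimum in $V(t)$. Put $R=\sqrt{V(t)}$ and
$c^+=(1-\beta)c+\beta y_o$. Then, for all $i\in\cH$,
\[
Q(x_i^+;z,c^+)\le R^2+\alpha\big(2f\tau_iR-A\tau_i^2\big).
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:large}:}
Fix $i$ and write $x,x^+,y,\tau,u_j,\bar u$ for
$x_i,x_i^+,y_i,\tau_i,u_{ij},\bar u_i$. Abbreviate $Q(\cdot)=Q(\cdot\,;z,c)$,
and let $D=\sum_{j\in\cN}\|u_j-\bar u\|^2$.

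If $j$ is normal, then $x+u_j$ lies on the segment from $x$ to $x_j$, so
$Q(x+u_j)\le R^2$ by convexity. If $j$ is Byzantine, expanding the squares
gives
\[
Q(x+u_j)\le R^2+2\tau R+2\theta\tau\|x-c\|+(1+\theta)\tau^2 .
\]
Since $y$ is the mean of the points $x+u_j$, we have
$\sum_jQ(x+u_j)=nQ(y)+(1+\theta)D$. Therefore
\begin{align}
nQ(y)\le{}&nR^2+2f\tau R+2\theta f\tau\|x-c\|\nonumber\\
&+(1+\theta)(f\tau^2-D).\label{mean}
\end{align}
Next, let $v=(1-\beta)x+\beta y$ be the point that is projected, and let
$\nu=v-x^+$. Since $z\in\cX_i$, we have $\langle\nu,z-x^+\rangle\le0$, and so
\begin{align}
\|x^+-z\|^2\le{}&\|v-z\|^2-\|\nu\|^2\nonumber\\
={}&(1-\beta)\|x-z\|^2+\beta\|y-z\|^2\nonumber\\
&-\beta(1-\beta)\|\bar u\|^2-\|\nu\|^2.\label{proj}
\end{align}

\emph{Cases (i) and (ii).} Here $\theta=0$. By \eqref{mean}, \eqref{proj} and
$\beta=\alpha n$,
\begin{align*}
\|x^+-z\|^2\le{}&R^2+\alpha(2f\tau R+f\tau^2)\\
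&-\alpha\big(D+(1-\beta)n\|\bar u\|^2\big).
\end{align*}
We have $D\ge0$ and $D+n\|\bar u\|^2=\sum_j\|u_j\|^2\ge\ell\tau^2$. The last
bracket is therefore at least $(1-\beta)\ell\tau^2$, which proves the claim.

\emph{Case (iii).} Put $\eta=\eps/2$, so that $\theta=1-2\eta\le(1-\eta)^2$.
We have
\[
x^+-c^+=(1-\beta)(x-c)+\beta\,(y-y_o-\nu/\beta).
\]
Apply convexity of the squared norm, and then the inequality
$\|g+g'\|^2\le\|g\|^2/\eta+\|g'\|^2/(1-\eta)$. This gives
\begin{align}
\theta\|x^+-c^+\|^2\le{}&(1-\beta)\theta\|x-c\|^2
+\frac\beta\eta\|y-y_o\|^2\nonumber\\
&+(1-\eta)\frac{\|\nu\|^2}{\beta}.\label{second}
\end{align}
Since $x\in\cX_i$, we have $\|\nu\|\le\|v-x\|=\beta\|\bar u\|$. Hence
\[
\frac{\|\nu\|^2}{\beta}=\|\nu\|^2+\frac{1-\beta}{\beta}\|\nu\|^2
\le\|\nu\|^2+\beta(1-\beta)\|\bar u\|^2 .
\]
So the last term of \eqref{second} and the last two terms of \eqref{proj} sum
to at most $-\eta\beta(1-\beta)\|\bar u\|^2$. Add \eqref{proj} and
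\eqref{second}, and use $Q(x)\le R^2$, $\beta\le1/2$ and
Lemma~\ref{lem:geom}. We obtain
\begin{align}
Q(x^+;z,c^+)\le{}&(1-\beta)R^2+\alpha n\|y-z\|^2\nonumber\\
&+\alpha\Big(\frac{162\ell^2\tau^2}{\eps n}
-\frac{\eps n}{4}\|\bar u\|^2\Big).\label{sum}
\end{align}

It remains to bound $n\|y-z\|^2=nQ(y)-\theta n\|y-c\|^2$. From
$\|x-c\|\le\|y-c\|+\tau$ we get
\[
2f\tau\|x-c\|-n\|y-c\|^2\le2f\tau^2+\frac{f^2\tau^2}{n}\le3f\tau^2 .
\]
At least $\ell$ of the $u_j$ have norm $\tau$, so
\[
D\ge\ell(\tau-\|\bar u\|)^2\ge\ell\tau^2-2\ell\tau\|\bar u\| .
\]
Using these two bounds and $1+\theta=2-\eps$ in \eqref{mean} gives
\begin{align*}
n\|y-z\|^2\le{}&nR^2+2f\tau R+5f\tau^2\\
&-(2-\eps)\ell\tau^2+4\ell\tau\|\bar u\| .
\end{align*}
Insert this in \eqref{sum}, and note that
$4\ell\tau\|\bar u\|-\frac{\eps n}4\|\bar u\|^2\le16\ell^2\tau^2/(\eps n)$.
The result is
\begin{align*}
Q(x^+;z,c^+)\le{}&R^2+2\alpha f\tau R\\
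&-\alpha\Big((2-\eps)\ell-5f-\frac{178\ell^2}{\eps n}\Big)\tau^2 .
\end{align*}
Because $n\ge200k/\eps^2\ge200\ell/\eps^2$, the fraction is at most
$\eps\ell$. The bracket is therefore at least $A$.
\done

\medskip
The two pairs can now be combined.

\medskip
\emph{Proof of Theorem~\ref{thm:main}:}
Let $\gamma=\alpha A/(2L^2)$ and
\[
(\hat z,\hat c)=\frac{(z,c^+)+\gamma\,(z',c')}{1+\gamma}.
\]
This pair does not depend on $i$, and $\hat z\in\cX$ because $\cX$ is convex.
The function $Q$ is jointly convex in its last two arguments. By
Lemmas~\ref{lem:small} and~\ref{lem:large}, every $i\in\cH$ satisfies
\begin{align*}
(1+\gamma)\,Q(x_i^+;\hat z,\hat c)
&\le R^2+\alpha\Big(2f\tau_iR-\frac A2\tau_i^2\Big)\\
&\le\Big(1+\frac{2\alpha f^2}{A}\Big)R^2 ,
\end{align*}
where the last step maximizes over $\tau_i$. Thus $V(t+1)\le\rho V(t)$. In
case (i) this is \eqref{mono}.

At time $t$, all normal states lie within $\sqrt{V(t)}$ of one point of $\cX$.
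Since $\ell>f$, some normal $j$ has $\|u_{ij}\|=\tau_i$, so
$\tau_i\le\|x_j-x_i\|\le2\sqrt{V(t)}$. Choosing $c=z$ shows that
$V(0)\le2R_0^2$. By \eqref{step},
\[
\|x_i(t+1)-x_i(t)\|\le2\sqrt{V(t)}\le3R_0\,\rho^{t/2}.
\]
Each normal state therefore converges. Since $V(t)\to0$ and $\cX$ is closed,
the limits coincide and lie in $\cX$. Summing the last bound from time $t$
onward gives \eqref{conv}.
\done

\medskip
\emph{Proof of Corollary~\ref{cor:all}:}
Let $k'=\lfloor k/2\rfloor$. The sets are $(k',\mu)$-regular, $n\ge2k'$, and
$k'\ge(k-1)/2>2f/\mu+6f-1$. So case (ii) applies with $k'$ in place of $k$.

Now let $k\ge62f/\mu$ and $\beta=1/2$. Then $L\le7/(2\mu)$ and
\[
A\ge k/4-3f/2\ge\max\{4fL,\;k/5\}.
\]
In particular $A>2fL$, which is the stepsize condition of case (ii). Also
$2\alpha f^2/A\le\gamma/4$ and $\gamma\le1/2$. Hence
\[
1-\rho\ge\frac{3\gamma}{4(1+\gamma)}\ge\frac\gamma2
=\frac{A}{8nL^2}\ge\frac{k\mu^2}{490n}.
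\]
\done

\medskip
\emph{Proof of Corollary~\ref{cor:links}:}
With the new $\ell$, the modified hypotheses again give \eqref{margin}. A
normal agent outside $\cS_i$ is either unheard or has its vector shortened.
Hence $|\cH\setminus\cS_i|\le r+\ell-1=k-f$, and \eqref{count} still holds. An
unheard normal agent $j$ has $u_{ij}=0$, so $x_i+u_{ij}$ still lies on the
segment from $x_i$ to $x_j$. The proofs of cases (i) and (ii) use the
completeness of the graph only through these two facts.
\done

\section{Conclusion}

On complete graphs, clipping at a rank matched to the redundancy lowers the
requirement for exponentially fast resilient constrained consensus from order
$f/\mu^2$ to order $f/\mu$, in every dimension and for every nonempty
intersection. As $\mu\to0$, with the dimension unrestricted, the leading
constant is $2$ for contraction of the largest error toward a unique feasible
point. It is $1$ for convergence of symmetric algorithms in sufficiently large
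networks. The latter lower bound does not cover algorithms that use agent
labels, randomization or richer messages. We have not determined the best
constant for convergence when $n$ is comparable to $k$. Sparse graphs, for
which Corollary~\ref{cor:links} gives little, also require further study.

\end{document}
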